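# Chosen Inputs Cancel Only Part of a Kernel's Nonlinearity in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ random inputs in dimension $p$ are labelled by a Gaussian process and $n/p\to\alpha$, the Bayes predictor is linear and the nonlinear part of the teacher acts as white label noise. This noise is a function of the input, so a learner who chooses the inputs can try to cancel it. We ask how much of it survives the best choice on the sphere. For networks with odd activations, all of it survives. For two-layer ReLU networks, it disappears exactly when $\alpha\ge2$. For Gaussian, Laplace and Matérn kernels, all of it survives if and only if $\alpha\le1$, and as $\alpha$ grows precisely the quadratic term can be removed. Antithetic sampling cannot reach this limit, but designs built from Reed–Solomon codes do. The lower bounds hold for all adaptive designs and follow from a new trace inequality for Hadamard products.

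## 1 Introduction

Sahraee-Ardakan et al. (2022) study Gaussian process teachers in the proportional regime. They conclude that linear ridge regression is Bayes optimal, provided that the noise variance $\sigma^2$ is replaced by $\sigma^2+c_0$. The constant $c_0$ is the variance of the nonlinear part of the teacher.

The two terms in $\sigma^2+c_0$ have different origins. The second looks like independent noise only because random inputs are nearly orthogonal. Subtracting the labels at $x$ and $-x$, for example, removes every even term of the teacher. It is therefore natural to ask whether $c_0$ is a property of the teacher or of random sampling. We work in the following setting.

**Proportional limit with chosen inputs:**

- **A1** (Chosen data) The learner picks $x_1,\dots,x_n$ on the unit sphere of $\mathbb R^p$, possibly adaptively. It observes $y_i=f^*(x_i)+\xi_i$ with independent noise $\xi_i\sim\mathcal N(0,\sigma^2)$, $\sigma\ge0$. The test input is uniform on the sphere and is labelled in the same way.
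- **A2** (Proportional asymptotics) $n/p\to\alpha\in(0,\infty)$.
- **A3** (Kernel) $f^*$ is a centered Gaussian process with covariance $g(\langle x,x'\rangle)$, where $g(t)=\sum_{j\ge0}a_jt^j$, $a_j\ge0$, $a_1>0$ and $g(1)<\infty$.

Apart from $a_1>0$, A3 describes all continuous rotation-invariant kernels that are positive definite on spheres of every dimension (Schoenberg, 1942). We write
$$c_0=\sum_{j\ge2}a_j,\qquad c_{\rm odd}=a_3+a_5+\cdots,\qquad \bar\alpha=\max(\alpha,1).$$
Our conclusion is the following.

> *The odd part of the nonlinearity acts as noise under every design. The even part can be cancelled, at a price that depends on the kernel.*

### 1.1 Summary of Contributions

The optimal risk is described by a residual noise level $\nu(\alpha)\in[0,c_0]$, defined in Section 2.

1. For every kernel, $\nu\ge c_{\rm odd}$, and $\nu\le2c_{\rm odd}$ once $\alpha\ge2$. We obtain the whole optimal learning curve for odd kernels, and for the two-layer ReLU kernels when $\sigma=0$.
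2. For radial kernels, $\nu=c_0$ exactly when $\alpha\le1$. Moreover $\nu(2)=2c_{\rm odd}$ and $\nu(\alpha)=c_0-a_2+\Theta(1/\alpha)$.
3. The last statement has an analogue at every polynomial sample size. With a large multiple of $p^k$ inputs, the noise of degree $k+1$ can be removed, and no more.

### 1.2 Prior work

For random inputs, the linearization of kernel matrices is due to El Karoui (2010). Its consequences for regression, often called self-induced regularization, are developed by Ghorbani et al. (2021) and Bartlett et al. (2021). Misiakiewicz (2022) and Hu and Lu (2022) give exact risks for $n\asymp p^k$. These analyses rely on nearly orthogonal inputs and do not apply to general designs. Doumont et al. (2026) find empirically that linear models stay competitive in Bayesian optimization, where inputs are chosen.

Minimizing the integrated posterior variance is a classical design problem (Sacks et al., 1989; Mitchell et al., 1995). The standard lower bound for arbitrary designs is the eigenvalue bound of Micchelli and Wahba (1981). It also holds for observations of arbitrary linear functionals, and here it gives nothing beyond $\nu\ge0$. Antithetic, or foldover, designs go back to Box and Wilson (1951). Removing quadratic bias through vanishing third moments is due to Box and Draper (1959). Xu (2003) ranks designs by power moments like those used below. We are not aware of an earlier determination of the optimal risk for a nonlinear kernel in the proportional regime.

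The closest technical result is the inequality $C\circ C\succeq\frac1n\mathbf 1\mathbf 1^{\mathsf T}$ for correlation matrices (Vybíral, 2020), refined by Khare (2021). It yields lower bounds for quadrature, and through them for recovery, with kernels that are sums of squares (Hinrichs et al., 2022; Krieg and Vybíral, 2023). It controls one linear functional. We need a joint bound for $p$ functionals with the same constant $n$, and for kernels that are not sums of squares.

Our proof uses the dilation of Schur multipliers by anticommuting matrices (Ricard, 2008). The interpolation step for radial kernels is modelled on Cohn and Kumar (2007). Our designs adapt the triangle-free pseudorandom graphs of Alon (1994), in the simpler forms due to Kopparty and to Conlon (2017). They can also be viewed as signed versions of the matrices of DeVore (2007).

## 2 Linear Models Remain Optimal for Every Design

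Let $X$ have rows $x_i$, let $G=XX^{\mathsf T}$, and let $K=g(G)+\sigma^2I$. Power series act entrywise on matrices, and $\circ$ is the entrywise product. With $k_x=(g(\langle x,x_i\rangle))_{i\le n}$, the Bayes predictor and its mean squared test error are
$$\widehat f(x)=k_x^{\mathsf T}K^+y,\qquad \mathcal E(X)=\sigma^2+g(1)-\mathbb E_x\,k_x^{\mathsf T}K^+k_x .$$
The posterior covariance depends only on the realized inputs, even if they were chosen adaptively. Hence $\mathcal E^*_{n,p}=\inf_X\mathcal E(X)$ is the least risk of any adaptive, randomized learner. Define
$$\mathcal R(\alpha,\nu)=\sigma^2+c_0+a_1-\frac{\alpha a_1^2}{\bar\alpha a_1+\sigma^2+\nu}.\tag{1}$$

**Theorem 2.1.** *Assume A1–A3. Uniformly over designs, the expected squared $L^2$ distance from $\widehat f$ to the affine functions is $O(1/p)$. Moreover, there is a unique $\nu(\alpha)\in[0,c_0]$ such that*
$$\lim_{p\to\infty}\mathcal E^*_{n,p}=\mathcal R(\alpha,\nu(\alpha)).$$

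*Proof.* See Appendix D. ∎

**Remark 1.** Formula (1) is the optimal risk that would result if the nonlinear part of the training labels were replaced by white noise of variance $\nu$. The value $\nu(\alpha)$ may depend on $\sigma$. For large $\alpha$, the excess over $\sigma^2+c_0$ is about $(\sigma^2+\nu)/\alpha$. For random inputs it is about $(\sigma^2+c_0)/\alpha$. The ratio of the two is the number of random labels that one chosen label is worth.

## 3 Odd Terms Survive and Even Terms Can Cancel

**Theorem 3.1.** *Under A1–A3, $\nu(\alpha)\ge c_{\rm odd}$ for all $\alpha$. There is an absolute constant $C$ such that, for $\alpha\ge2$,*
$$\nu(\alpha)\le\min\big\{2c_{\rm odd},\ (c_0-a_2)(1+C/\alpha)\big\}.$$
*In particular, if $a_2=a_4=\cdots=0$, then $\nu(\alpha)=c_0$ for all $\alpha$ and $\sigma$.*

*Proof.* See Appendix D. ∎

The last case covers the covariance kernel and the neural tangent kernel of bias-free networks of any depth with an odd activation such as tanh. For these teachers, no design improves on a tight frame of nearly orthogonal vectors, even when labels are exact and inputs may be arbitrarily close.

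The opposite case is $c_{\rm odd}=0$. It covers quadratic kernels, and both kernels of bias-free two-layer ReLU networks.

**Theorem 3.2.** *Assume A1–A3 and $c_{\rm odd}=0<c_0$. Then*
$$\nu(\alpha)\ge(2-\bar\alpha)_+\min(a_1,c_0),$$
*with equality if $\alpha\le1$, if $\alpha\ge2$, or if $c_0\ge a_1$. In the remaining case, $1<\alpha<2$ and $c_0<a_1$, the optimal risk for $\sigma=0$ is*
$$\lim_{p\to\infty}\mathcal E^*_{n,p}=c_0+(2-\alpha)\frac{a_1c_0}{a_1+c_0}.$$
*It is attained asymptotically by the first $n$ terms of $e_1,\dots,e_p,-e_1,\dots,-e_p$.*

*Proof.* See Appendix D. ∎

**Remark 2.** Together, the theorems show that a nonlinear kernel has $\nu(\alpha)=0$ if and only if $c_{\rm odd}=0$ and $\alpha\ge2$.

## 4 Radial Kernels Lose Exactly Their Quadratic Term

Let $\mathcal A$ be the class of functions $\sum_j\lambda_j(1+t)^j$ on $[-1,1]$ with $\lambda_j\ge0$ and $\sum_j2^j\lambda_j<\infty$. A continuous radial kernel that is positive definite in every dimension is a mixture of Gaussian kernels (Schoenberg, 1938). On the sphere, a Gaussian kernel equals $e^{-2\theta}e^{\theta(1+t)}$. Thus $\mathcal A$ contains the Gaussian, Laplace, Matérn and rational quadratic kernels.

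**Theorem 4.1.** *Assume A1–A3, $g\in\mathcal A$ and $a_3>0$. Put $c_*=c_0-a_2$. Then $2c_{\rm odd}>c_*$, and the following hold for every $\sigma\ge0$.*

1. *$\nu(\alpha)=c_0$ if and only if $\alpha\le1$.*
2. *$\nu(2)=2c_{\rm odd}$.*
3. *For $\alpha\ge2$,*
$$c_*+\frac{2c_{\rm odd}-c_*}{\alpha-1}\ \le\ \nu(\alpha)\ \le\ c_*+\frac{Cc_*}{\alpha}.$$
4. *For $\alpha\ge2$, designs made of antipodal pairs satisfy $\liminf\mathcal E(X)\ge\mathcal R(\alpha,2c_{\rm odd})$.*

*Proof.* See Appendix D. ∎

**Remark 3.** The optimal design changes with the budget. Orthonormal inputs are optimal up to $n=p$, and the points $\pm e_i$ are optimal at $n=2p$. For large $\alpha$, every antithetic design is strictly suboptimal, because pairing doubles the odd noise.

## 5 Beyond the Proportional Regime

We now replace A2 by $k!\,n/p^k\to\alpha$, for a fixed $k\ge1$ with $a_k>0$. Terms of degree above $k$ cannot be learned at this sample size. Set
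$$\Delta_{n,p}=\mathcal E^*_{n,p}-\sigma^2-\sum_{j>k}a_j,\qquad v=\sigma^2+\sum_{j\ge k+2}a_j .$$

**Theorem 5.1.** *Under A1 and A3,*
$$\limsup_{\alpha\to\infty}\ \limsup_{p\to\infty}\ \alpha\Delta_{n,p}\le v.$$
*If $g\in\mathcal A$, or if $a_{k+3}=a_{k+5}=\cdots=0$, then for every $\alpha$,*
$$\liminf_{p\to\infty}\Delta_{n,p}\ge\frac{a_kv}{\alpha a_k+v}.$$
*In these cases the optimal excess risk is $(v+o(1))/\alpha$ as $\alpha\to\infty$.*

*Proof.* See Appendix E. ∎

For random inputs, the corresponding constant is $v+a_{k+1}$ (Misiakiewicz, 2022; Hu and Lu, 2022).

## 6 Sketch of Proofs

For positive semidefinite matrices $A$ and $B$, let
$$T(A,B)=\lim_{\varepsilon\downarrow0}\operatorname{tr}\big[A(B+\varepsilon I)^{-1}\big]\in[0,\infty].$$
Put $K_0=K-a_0\mathbf 1\mathbf 1^{\mathsf T}$. Up to a vanishing error, a design explains variance $a_1^2T(G,K_0)/p$ of the linear part of the teacher. The task is to maximize this over correlation matrices $G$ of rank at most $p$.

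### 6.1 A trace inequality for Hadamard products

Let $\mathcal P$ be the set of power series with nonnegative summable coefficients. Let $\mathcal Q$ be the smallest subset of $\mathcal P$ that contains the nonnegative constants and is closed under these operations:

- countable sums that converge at $t=1$;
- multiplication by $u(t)^2$, for $u\in\mathcal P$;
- multiplication by $u(1)+u(t)$, for $u\in\mathcal P$.

Taking $u(t)=t$ shows that $\mathcal Q$ contains $\mathcal A$ and every even member of $\mathcal P$.

**Proposition 6.1.** *Let $A$ be positive semidefinite and $H$ a correlation matrix, both real and $n\times n$.*

*(a) For every nonzero $q\in\mathcal Q$,*
$$T\big(A,\ A\circ q(H)\big)\le \frac n{q(1)}.$$

*(b) For $a\ge c>0$,*
$$T(A,\ aA+c\,A\circ H)\le\frac{cn+(a-c)\operatorname{rank}A}{a(a+c)}.$$

Vybíral's inequality is part (a) with $A=\mathbf 1\mathbf 1^{\mathsf T}$ and $q(t)=t^2$. The proof represents a Hadamard product as conjugation by an orthogonal involution in a larger space.

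**Corollary 6.2.** *Let $k\ge1$, and let $q=\sum_jq_jt^j\in\mathcal Q$ satisfy $q_j\le a_{k+j}$ for all $j$. Every design obeys*
$$\frac n{T(G^{\circ k},K_0)}\ \ge\ \frac{n(a_k-q_0)}{\operatorname{rank}G^{\circ k}}+q(1)+\sigma^2.\tag{2}$$
*For $k=1$, this gives*
$$\nu(\alpha)\ge q(1)-\bar\alpha\,q(0).\tag{3}$$

Both statements are proved in Appendix B.

### 6.2 Designs from finite configurations

For a configuration $Y$ of $m$ unit vectors $w_1,\dots,w_m\in\mathbb R^d$, let
$$S_j(Y)=\frac1m\sum_{i,i'}\langle w_i,w_{i'}\rangle^j.$$
Call $Y$ *tight* if $S_2(Y)=m/d$.

**Proposition 6.3.** *For every tight configuration $Y$,*
$$\nu(\alpha)\le\sum_{j\ge2}a_jS_{j+1}(Y)+a_1\,(m/d-\bar\alpha)_+ .\tag{4}$$

The term of degree $j$ thus enters with weight $S_{j+1}$. An antipodal pair has weight $0$ for even $j$ and weight $2$ for odd $j$. The next configurations cancel one degree while leaving all higher weights near $1$.

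**Proposition 6.4.** *Let $k\ge1$, and let $r>2k+1$ be a power of two. There is a tight configuration of $r^{2k+1}$ points in dimension $r(r-1)/2$ with*
$$S_{2k+1}=0,\qquad |S_j-1|\le C_k/r\quad\text{for all }j\ge2k+2,$$
*where $C_k$ depends only on $k$.*

Both statements are proved in Appendix C.

## 7 Numerical Examples

The numbers below are evaluations of our formulas. No simulation is involved.

**A quadratic kernel.** Sahraee-Ardakan et al. (2022) test their optimality theorem with $g(t)=(t+0.1)^2$ and $\sigma^2=0.1$. Here $a_1=0.2$ and $c_0=1$, so Theorem 3.2 gives the entire optimal curve. At $\alpha=2$, the best design explains $4/5$ of the variance of the linear part. If the nonlinearity were white noise, no design could explain more than $4/15$.

**The Gaussian kernel.** Let $g(t)=e^{t-1}$ and $\sigma=0$. As $\alpha\to\infty$ we have:

| Design | $\alpha\times$ excess risk | Relative number of labels |
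|---|---|---|
| Random | $c_0\approx0.264$ | $3.29$ |
| Best antithetic | $2c_{\rm odd}\approx0.129$ | $1.61$ |
| Optimal | $c_0-a_2\approx0.080$ | $1$ |

For $g(t)=e^{\theta(t-1)}$ with $\theta\to0$, the first ratio grows like $3/\theta$ and the second tends to $2$.

## 8 Conclusions

Choosing the inputs leaves the Bayes predictor linear, but it changes the noise against which that predictor is fitted. Kernels with the same $a_1$ and $c_0$ are equivalent under random sampling, yet their optimal residual noise can be $0$, $c_0$, or strictly in between.

Some values remain undetermined. For radial kernels we have only bounds at finite $\alpha>1$ other than $2$. The same holds for the noisy ReLU kernels when $1<\alpha<2$. For a general kernel and $\alpha\ge2$, we locate $\nu$ within a factor of two. Finally, the restriction to the sphere matters: with exact labels, finite differences at the origin would read off the linear part of an inner-product teacher directly.

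## References

- Alon, N. (1994). Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.*
- Bartlett, P., Montanari, A., and Rakhlin, A. (2021). Deep learning: a statistical viewpoint. *Acta Numerica*.
- Box, G. and Draper, N. (1959). A basis for the selection of a response surface design. *J. Amer. Statist. Assoc.*
- Box, G. and Wilson, K. (1951). On the experimental attainment of optimum conditions. *J. R. Stat. Soc. B*.
- Cohn, H. and Kumar, A. (2007). Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*
- Conlon, D. (2017). A sequence of triangle-free pseudorandom graphs. *Combin. Probab. Comput.*
- DeVore, R. (2007). Deterministic constructions of compressed sensing matrices. *J. Complexity*.
- Doumont, C., Fan, D., Maus, N., Gardner, J., Moss, H., and Pleiss, G. (2026). We still don't understand high-dimensional Bayesian optimization. *AISTATS*.
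- El Karoui, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.*
- Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
- Hinrichs, A., Krieg, D., Novak, E., and Vybíral, J. (2022). Lower bounds for integration and recovery in $L_2$. *J. Complexity*.
- Hu, H. and Lu, Y. (2022). Sharp asymptotics of kernel ridge regression beyond the linear regime. arXiv:2205.06798.
- Khare, A. (2021). Sharp nonzero lower bounds for the Schur product theorem. *Proc. Amer. Math. Soc.*
- Krieg, D. and Vybíral, J. (2023). New lower bounds for the integration of periodic functions. *J. Fourier Anal. Appl.*
- Micchelli, C. and Wahba, G. (1981). Design problems for optimal surface interpolation. In *Approximation Theory and Applications*.
- Misiakiewicz, T. (2022). Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425.
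- Mitchell, T., Morris, M., and Ylvisaker, D. (1995). Two-level fractional factorials and Bayesian prediction. *Statist. Sinica*.
- Ricard, É. (2008). A Markov dilation for self-adjoint Schur multipliers. *Proc. Amer. Math. Soc.*
- Sacks, J., Welch, W., Mitchell, T., and Wynn, H. (1989). Design and analysis of computer experiments. *Statist. Sci.*
- Sahraee-Ardakan, M., Emami, M., Pandit, P., Rangan, S., and Fletcher, A. (2022). Kernel methods and multi-layer perceptrons learn linear models in high dimensions. arXiv:2201.08082.
- Schoenberg, I. (1938). Metric spaces and completely monotone functions. *Ann. of Math.*
- Schoenberg, I. (1942). Positive definite functions on spheres. *Duke Math. J.*
- Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Adv. Math.*
- Xu, H. (2003). Minimum moment aberration for nonregular designs and supersaturated designs. *Statist. Sinica*.

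# Appendix

## A Preliminaries

### A.1 The functional $T$

If the range of $A$ lies in that of $B$, then $T(A,B)=\operatorname{tr}(AB^+)$. In particular, $T(A,A)=\operatorname{rank}A$. The functional is additive in $A$, decreasing in $B$, and invariant under simultaneous orthogonal conjugation.

Write $A=VV^{\mathsf T}$. Completing the square and letting $\varepsilon\downarrow0$ gives
$$T(A,B)=\sup_Z\big\{2\operatorname{tr}Z^{\mathsf T}V-\operatorname{tr}Z^{\mathsf T}BZ\big\}.\tag{5}$$
Setting rows of $Z$ to zero shows that passing to principal submatrices cannot increase $T$. Optimizing the scale of $Z$ shows that $T(A,B)\le1/\kappa$ if and only if $\operatorname{tr}Z^{\mathsf T}BZ\ge\kappa(\operatorname{tr}Z^{\mathsf T}V)^2$ for all $Z$. For $A\ne0$ it follows that
$$\frac1{T(A,\sum_iB_i)}\ge\sum_i\frac1{T(A,B_i)},\qquad T(A,B)\ge\frac{(\operatorname{tr}A)^2}{\operatorname{tr}AB}.\tag{6}$$
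The second inequality is the choice $Z=V$.

### A.2 Spherical harmonics

Let $N_j$ be the dimension of the space of spherical harmonics of degree $j$. It is nondecreasing in $j$, with $N_1=p$ and $N_j\sim p^j/j!$. Let $P_j$ be the Gegenbauer polynomial normalized by $P_j(1)=1$. We use the following standard facts.

- $N_jP_j(\langle x,x'\rangle)$ is the reproducing kernel of that space. Hence $|P_j|\le1$ on $[-1,1]$, and $P_j(G)$ is positive semidefinite of rank at most $N_j$.
- $t^l=\sum_{j\le l}\omega_{lj}P_j(t)$, where $\omega_{lj}\ge0$, $\sum_j\omega_{lj}=1$, and $\omega_{ll}\to1$ as $p\to\infty$.

Consequently $P_j(t)\to t^j$, and $g=\sum_jb_jP_j$ with $b_j\ge0$ and $\sum_j|b_j-a_j|\to0$. By orthogonality,
$$\mathcal E(X)=\sigma^2+g(1)-\sum_j\Gamma_j,\qquad \Gamma_j=\frac{b_j^2}{N_j}\operatorname{tr}\big[P_j(G)K^+\big].\tag{7}$$
Since $K^+y$ has covariance $K^+$, the term $\Gamma_j$ is the expected squared norm of the degree-$j$ component of $\widehat f$.

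The nonnegative numbers $b_j\operatorname{tr}[P_j(G)K^+]$ sum to at most $n$. Each is at most $N_j$, because $b_jP_j(G)\preceq K$. Therefore
$$\Gamma_j\le b_j,\qquad \sum_{j>k}\Gamma_j\le\frac{g(1)\,n}{N_{k+1}}.\tag{8}$$

### A.3 The limiting design problem

Let $F(n,p)=\sup_XT(G,K_0)$. Since $K_0\succeq a_1G$, we have $F(n,p)\le p/a_1$. The function $F$ is nondecreasing in both arguments. It is also superadditive, because placing two designs in orthogonal subspaces makes $G$ and $K_0$ block diagonal. Define
$$\mathcal F(\alpha)=\sup_{m,d\ge1}\frac{F(m,d)}{\max(d,m/\alpha)}\in(0,1/a_1].$$
For any fixed $m$ and $d$,
$$\lfloor\min(p/d,\,n/m)\rfloor\,F(m,d)\le F(n,p)\le\max(p,n/\alpha)\,\mathcal F(\alpha).$$
Hence $F(n,p)/p\to\mathcal F(\alpha)$ whenever $n/p\to\alpha$. In the appendices, $\nu(\alpha)$ is defined by
$$\mathcal F(\alpha)=\frac{\alpha}{\bar\alpha a_1+\sigma^2+\nu(\alpha)}.\tag{9}$$
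Appendix D shows that this is the number in Theorem 2.1.

## B Proof of the Trace Inequality

### B.1 A dilation

Let $M$ be the Gram matrix of unit vectors $z_1,\dots,z_n\in\mathbb R^n$, and let $D=2^n$. The real symmetric $D\times D$ matrices
$$E_l=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(l-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-l)},\qquad l=1,\dots,n,$$
anticommute and square to $I$. Thus $U_i=\sum_lz_{il}E_l$ satisfies $U_i^2=I$ and $\operatorname{tr}(U_iU_j)=DM_{ij}$. The matrix $U=\operatorname{diag}(U_1,\dots,U_n)$ is symmetric and orthogonal.

Write $\widetilde A=A\otimes I_D$. For a matrix $W$ made of $D\times D$ blocks $W_{ij}$, let $\tau(W)_{ij}=\operatorname{tr}(W_{ij})/D$. Then
$$\tau(\widetilde A)=A,\qquad \tau(U\widetilde AU)=A\circ M.$$
For positive semidefinite $W$ we have
$$T(A,\tau(W))\le\tfrac1D\,T(\widetilde A,W),\qquad T(\tau(W),B)=\tfrac1D\,T(W,\widetilde B).\tag{10}$$
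The first relation follows by restricting the supremum (5) for $T(\widetilde A,W)$ to matrices $Z\otimes I_D$. The second follows from the definition of $T$.

### B.2 Proof of Proposition 6.1(a)

Call $q\in\mathcal P$ *good* if it is zero or satisfies the inequality for all $n$, $A$ and $H$. Constants are good, since $T(A,A)\le n$. Convergent sums of good series are good by (6).

It remains to check the two multiplications. Let $q$ be good and $u\in\mathcal P$. By homogeneity, assume $q(1)=u(1)=1$. Then $M=u(H)$ is a correlation matrix. Let $U$ be its dilation.

*Multiplication by $u^2$.* For any $B\succeq0$, (10) gives
$$T(A,B\circ M)\le\tfrac1DT(\widetilde A,U\widetilde BU)=\tfrac1DT(U\widetilde AU,\widetilde B)=T(A\circ M,B).$$
Take $B=(A\circ M)\circ q(H)$. The right side is at most $n$ because $q$ is good. Hence $u^2q$ is good.

*Multiplication by $1+u$.* Put
$$A'=\tfrac12(\widetilde A+U\widetilde AU),\qquad H'=H\otimes\mathbf 1_D\mathbf 1_D^{\mathsf T},\qquad W=A'\circ q(H').$$
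Here $H'$ is a correlation matrix of size $nD$. The blocks of $W$ are $\frac12A_{ij}q(H_{ij})(I+U_iU_j)$. It follows that $UWU=W$ and $\tau(W)=A\circ\widetilde q(H)$, where $\widetilde q=(1+u)q/2$.

The first identity gives $T(\widetilde A,W)=T(U\widetilde AU,W)$, so both equal $T(A',W)$. Since $q$ is good in size $nD$,
$$T(A,A\circ\widetilde q(H))\le\tfrac1DT(\widetilde A,W)=\tfrac1DT\big(A',A'\circ q(H')\big)\le n.$$
Thus every element of $\mathcal Q$ is good. ∎

### B.3 Proof of Proposition 6.1(b)

Let $U$ be the dilation of $H$. The matrix $S=\widetilde A+U\widetilde AU$ commutes with $U$. On the range of $S$, set $R=S^{-1/2}\widetilde AS^{-1/2}$. Then $URU=I-R$, so the spectrum of $R$ lies in $[0,1]$ and is symmetric about $1/2$. By (10),
$$D\,T(A,aA+cA\circ H)\le T(\widetilde A,a\widetilde A+cU\widetilde AU)=\sum_{\lambda}\frac{\lambda}{a\lambda+c(1-\lambda)},$$
where the sum runs over the eigenvalues of $R$.

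Let $\ell$ be the common multiplicity of $0$ and $1$, and let $\ell'$ count the other eigenvalues. These have mean $1/2$, and the summand is concave because $a\ge c$. The sum is therefore at most
$$\frac\ell a+\frac{\ell'}{a+c}=\frac{c(2\ell+\ell')+(a-c)(\ell+\ell')}{a(a+c)}.$$
Finally, $2\ell+\ell'\le nD$ and $\ell+\ell'=D\operatorname{rank}A$. ∎

### B.4 Proof of Corollary 6.2

Let $A=G^{\circ k}$. By the Schur product theorem,
$$K_0\succeq(a_k-q_0)A+A\circ q(G)+\sigma^2I.$$
Apply (6), using $T(A,A)=\operatorname{rank}A$, Proposition 6.1(a), and $T(A,I)=n$. This gives (2). For $k=1$ we have $n/\operatorname{rank}G\ge\max(1,n/p)$, so
$$\mathcal F(\alpha)\le\frac{\alpha}{\bar\alpha(a_1-q_0)+q(1)+\sigma^2}.$$
Comparison with (9) gives (3). ∎

## C Construction of the Designs

### C.1 Proof of Proposition 6.3

By the second inequality in (6), every design $X$ of $n$ points satisfies
$$T(G,K_0)\ge\frac n{\sigma^2+\sum_{j\ge1}a_jS_{j+1}(X)}.\tag{11}$$
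Let $\rho=m/d=S_2(Y)\ge1$ and $e(Y)=\sum_{j\ge2}a_jS_{j+1}(Y)$. By (9), it suffices to prove
$$\mathcal F(\alpha)\ge\frac\alpha{\max(\alpha,\rho)a_1+\sigma^2+e(Y)}.\tag{12}$$
If $\alpha\le\rho$, this follows from $\mathcal F(\alpha)\ge\alpha F(m,d)/m$ and (11) applied to $Y$.

Suppose $\alpha>\rho$. Take odd integers $L\to\infty$ and integers $\ell<L/2$ with $L/(2\ell)\to\alpha/\rho$. For an $\ell$-element set $\Omega\subset\{1,\dots,(L-1)/2\}$, let $Z$ consist of the unit vectors
$$z_i=\ell^{-1/2}\big(\cos(2\pi i\omega/L),\ \sin(2\pi i\omega/L)\big)_{\omega\in\Omega}\in\mathbb R^{2\ell},\qquad i=1,\dots,L.$$
The $2\ell$ coordinate sequences are orthogonal and have equal norms, so $S_2(Z)=L/(2\ell)$.

Choose $\Omega$ uniformly at random. For $i\ne i'$, the inner product $\langle z_i,z_{i'}\rangle$ is the mean of $\ell$ samples drawn without replacement from a population in $[-1,1]$ with mean $-1/(L-1)$. By Hoeffding's inequality, it deviates from this mean by more than $s$ with probability at most $2e^{-\ell s^2/2}$. A union bound gives a set $\Omega$ for which $\mu=\max_{i\ne i'}|\langle z_i,z_{i'}\rangle|\to0$. Then
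$$\sup_{j\ge3}|S_j(Z)-1|\le\mu\,S_2(Z)\to0.$$

Let $X$ consist of all $w\otimes z$ with $w\in Y$ and $z\in Z$. It has $mL$ points in dimension $2\ell d$, and the ratio of these numbers tends to $\alpha$. Also $S_j(X)=S_j(Y)S_j(Z)$. Hence $S_2(X)\to\alpha$ and $e(X)\to e(Y)$, and (11) gives (12). ∎

### C.2 Proof of Proposition 6.4

For nonzero $z\in\mathbb F_r$, the map $s\mapsto s+z^{2k+1}$ is an involution of $\mathbb F_r$ without fixed points. We can therefore choose a bijection
$$v_z:\mathbb F_r\to\{\pm e_1,\dots,\pm e_{r/2}\}\quad\text{with}\quad v_z(s+z^{2k+1})=-v_z(s).$$
To each of the $m=r^{2k+1}$ polynomials $h\in\mathbb F_r[z]$ of degree at most $2k$, assign the unit vector
$$w_h=(r-1)^{-1/2}\big(v_z(h(z))\big)_{z\ne0}\in\mathbb R^d,\qquad d=r(r-1)/2.$$
The inner product $\langle w_h,w_{h+\delta}\rangle$ depends only on $\delta$. It equals
$$t(\delta)=\frac1{r-1}\sum_{z\ne0}\eta_z,\qquad \eta_z=\mathbb 1\{\delta(z)=0\}-\mathbb 1\{\delta(z)=z^{2k+1}\}.$$
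Thus $S_j=m\,\mathbb E\,t(\delta)^j$ for a uniformly random $\delta$.

By interpolation, the values of $\delta$ at any $2k+1$ distinct points are independent and uniform. So the $\eta_z$ are $(2k+1)$-wise independent, and each is symmetric with variance $2/r$. This gives $\mathbb E\,t^{2k+1}=0$ and $\mathbb E\,t^2=1/d$. Hence $S_{2k+1}=0$ and the configuration is tight.

If $\delta\ne0$, the polynomials $\delta(z)$ and $\delta(z)-z^{2k+1}$ each have at most $2k+1$ roots. Therefore $|t(\delta)|\le(2k+1)/(r-1)\le1$. For $j\ge2k+2$,
$$|S_j-1|\le r^{2k+1}\Big(\frac{2k+1}{r-1}\Big)^{2k+2}\le\frac{(4k+2)^{2k+2}}r.\qquad∎$$

## D Proofs for the Proportional Regime

### D.1 Proof of Theorem 2.1

The first claim is (8) with $k=1$. Taking $q=0$ in (3) gives $\nu\ge0$. Taking $Y$ to be a single point in $\mathbb R$ in (4) gives $\nu\le c_0$.

We have $\Gamma_1=b_1^2T(G,K)/p$. Put $B=K_0+\varepsilon I$ and $u=\sqrt{a_0}\,\mathbf 1$. The Sherman–Morrison formula and $a_1G\preceq B$ give
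$$0\le\operatorname{tr}GB^{-1}-\operatorname{tr}G(B+uu^{\mathsf T})^{-1}=\frac{u^{\mathsf T}B^{-1}GB^{-1}u}{1+u^{\mathsf T}B^{-1}u}\le\frac1{a_1}.$$
Let $\varepsilon\downarrow0$ and use (7) and (8). Uniformly over designs,
$$\mathcal E(X)=\sigma^2+g(1)-\Gamma_0-\frac{a_1^2}{p}\,T(G,K_0)+o(1),\qquad\Gamma_0\le a_0+o(1).\tag{13}$$

If the design contains $s$ orthonormal points, then restricting to them and using (6) gives
$$\Gamma_0\ge\frac{b_0^2}{a_0+(g(1)+\sigma^2)/s}.$$
So $\Gamma_0\to a_0$ when $s\to\infty$; for $a_0=0$ this is immediate. We can reserve $s=\lfloor\sqrt p\rfloor$ inputs for this purpose, since $F(n-s,p)/p\to\mathcal F(\alpha)$ and additional points cannot decrease $T$. Thus
$$\mathcal E^*_{n,p}\to\sigma^2+c_0+a_1-a_1^2\mathcal F(\alpha)=\mathcal R(\alpha,\nu(\alpha)).$$
Uniqueness holds because $\mathcal R$ is strictly increasing in $\nu$. ∎

### D.2 Proof of Theorem 3.1

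The series $q(t)=a_3t^2+a_5t^4+\cdots$ is even, so it lies in $\mathcal Q$. Then (3) gives $\nu\ge c_{\rm odd}$.

The configuration $\{1,-1\}\subset\mathbb R$ is tight, with $S_j=1+(-1)^j$. By (4),
$$\nu(\alpha)\le2c_{\rm odd}+a_1(2-\bar\alpha)_+.\tag{14}$$

For $\alpha\ge12$, choose a power of two $r\ge4$ with $\alpha/6<r\le\alpha/3$. The configuration of Proposition 6.4 with $k=1$ has $m/d=2r^2/(r-1)\le3r\le\alpha$. By (4),
$$\nu(\alpha)\le(c_0-a_2)(1+6C_1/\alpha).$$
For $2\le\alpha<12$, (14) gives $\nu\le2c_{\rm odd}\le(c_0-a_2)(1+12/\alpha)$. ∎

### D.3 Proof of Theorem 3.2

Let $u(t)=c_0^{-1}\sum_{j\ge2}a_jt^{j-1}$, so that $u(0)=0$ and $u(1)=1$. Apply (3) with $q=\min(a_1,c_0)(1+u)$. Together with $\nu\ge0$, this gives the lower bound. The equality cases follow from (14) and $\nu\le c_0$.

Now let $\sigma=0$, $c_0<a_1$ and $p\le n\le2p$. Since $K_0=a_1G+c_0\,G\circ u(G)$, Proposition 6.1(b) gives
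$$T(G,K_0)\le\frac{c_0n+(a_1-c_0)p}{a_1(a_1+c_0)}=\frac{n-p}{a_1}+\frac{2p-n}{a_1+c_0}.$$
The stated design attains this bound. Its $n-p$ antipodal pairs each contribute $1/a_1$, and its $2p-n$ single points each contribute $1/(a_1+c_0)$. It contains $p$ orthonormal points, so $\Gamma_0\to a_0$. Substituting in (13) finishes the proof. ∎

### D.4 Proof of Theorem 4.1

**Lemma D.1.** *If $\psi\in\mathcal A$ and $s\in[0,1]$, then $\psi(t)=\psi(-s)+(t+s)\psi_1(t)$ for some $\psi_1\in\mathcal A$. If $s=0$ and $\psi$ is not constant, then $\psi_1(-1)>0$.*

*Proof.* Apply the identity
$$(1+t)^j-(1-s)^j=(t+s)\sum_{i<j}(1-s)^{j-1-i}(1+t)^i$$
to each term of $\psi=\sum_j\lambda_j(1+t)^j$. The resulting coefficients are nonnegative, and $\psi_1(1)\le\psi(1)<\infty$. For $s=0$ we get $\psi_1(-1)=\sum_{j\ge1}\lambda_j$. ∎

Let $\phi_l(t)=\sum_{j\ge l}a_jt^{j-l}$. Applying the lemma repeatedly with $s=0$ shows that every $\phi_l$ lies in $\mathcal A$. Since $a_3>0$, the function $\phi_2$ is not constant. Hence $a_2=\phi_2(0)>0$ and
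$$0<\phi_3(-1)=a_3-a_4+a_5-\cdots=2c_{\rm odd}-c_*.$$

*Part 1.* For $\alpha\le1$, taking $q=\phi_1$ in (3) gives $\nu\ge c_0$.

For $\alpha>1$, let $Y$ be the regular simplex of $d+1$ points in $\mathbb R^d$. It is tight, with $S_{j+1}=1-(-1/d)^j$. For large $d$, (4) gives
$$\nu(\alpha)\le c_0-a_2/d^2+O(d^{-3})<c_0.$$

*Parts 2 and 3.* Let $\alpha\ge2$ and $s=1/(\alpha-1)$. Two applications of the lemma give
$$\phi_1(t)=\phi_1(-s)+\lambda(t+s)+q(t),\qquad q(t)=(t+s)^2\psi(t),$$
with $\lambda\ge0$ and $\psi\in\mathcal A$. Thus $q\in\mathcal Q$, and its coefficients are at most those of $\phi_1$. Since $1+s=\alpha s$, the terms in $\lambda$ cancel in (3):
$$\nu(\alpha)\ge q(1)-\alpha q(0)=\phi_1(1)-\alpha a_1+\phi_1(-s)/s.$$
Substitute $\phi_1(1)=a_1+c_0$ and $\phi_1(-s)=a_1-a_2s+s^2\phi_3(-s)$. As $\phi_3$ is nondecreasing on $[-1,1]$,
$$\nu(\alpha)\ge c_*+s\,\phi_3(-s)\ge c_*+s\,(2c_{\rm odd}-c_*).$$
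At $\alpha=2$ this equals $2c_{\rm odd}$. The upper bounds are those of Theorem 3.1.

*Part 4.* Let the design be $\pm x_1,\dots,\pm x_{n/2}$. Let $G'$ be the Gram matrix of $x_1,\dots,x_{n/2}$, and let $g_-$ be the odd part of $g$. In the basis of sums and differences within pairs, $G$ and $K_0$ are block diagonal. On the sums, $G$ vanishes. On the differences, the two matrices equal $2G'$ and $2g_-(G')+\sigma^2I$.

Apply (2) to these $n/2$ points, with kernel $g_-$, noise variance $\sigma^2/2$ and $q=a_3t^2+a_5t^4+\cdots$. This gives
$$T(G,K_0)=T\big(G',\,g_-(G')+\tfrac{\sigma^2}2I\big)\le\frac n{a_1n/p+2c_{\rm odd}+\sigma^2}.$$
The claim follows from (13). ∎

## E Proof of Theorem 5.1

**Lower bound.** The series $q(t)=t^2\phi_{k+2}(t)$ lies in $\mathcal Q$. If $g\in\mathcal A$, this follows from Lemma D.1. In the other case, $q$ is even.

We have $\omega_{kk}P_k(G)\preceq G^{\circ k}$, $K\succeq K_0$, and $\operatorname{rank}G^{\circ k}\le\binom{p+k-1}k\sim N_k$. By (2), uniformly over designs,
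$$\Gamma_k\le\frac{b_k^2}{\omega_{kk}N_k}\,T(G^{\circ k},K_0)\le\frac{\alpha a_k^2}{\alpha a_k+v}+o(1).$$
Bounding the other terms of (7) by (8) proves the claim.

**Upper bound.** Fix a configuration $Y$ of $m$ points from Proposition 6.4 and embed it in $\mathbb R^p$. Use as the design $J=\lfloor n/m\rfloor$ independent Haar rotations of $Y$, which gives $n'=Jm$ points. It suffices to bound the risk of one estimator, averaged over this random design.

Let $\psi(x)\in\mathbb R^N$, with $N=\sum_{j\le k}N_j$, list an orthonormal basis of the harmonics of degree at most $k$. Write $f^*=\theta^{\mathsf T}\psi+f_{>k}$. The two parts are independent, and $\mathbb E\|\theta\|^2\le g(1)$. If $\Psi$ has rows $\psi(x_i)$, then $y=\Psi\theta+\zeta$. Given the design, $\zeta$ is centered and independent of $\theta$, with covariance
$$\Lambda=\sum_{j>k}b_jP_j(G)+\sigma^2I.$$

Fix $\varepsilon\in(0,1)$ and let $\widehat\Sigma=\Psi^{\mathsf T}\Psi/n'$. Obtain $\Sigma_\varepsilon$ from $\widehat\Sigma$ by raising every eigenvalue below $1-\varepsilon$ to $1-\varepsilon$. Predict with $\widehat\theta^{\mathsf T}\psi$, where $\widehat\theta=\Sigma_\varepsilon^{-1}\Psi^{\mathsf T}y/n'$. The risk is $\sigma^2+\sum_{j>k}b_j+\mathbb E\|\widehat\theta-\theta\|^2$. Since $(\Sigma_\varepsilon^{-1}\widehat\Sigma-I)^2\preceq\varepsilon^{-4}(\widehat\Sigma-I)^4$,
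$$\mathbb E\|\widehat\theta-\theta\|^2\le\frac{\mathbb E\operatorname{tr}(\Psi\Psi^{\mathsf T}\Lambda)}{(1-\varepsilon)^2n'^2}+\frac{g(1)}{\varepsilon^4}\big\|\mathbb E(\widehat\Sigma-I)^4\big\|.\tag{15}$$

For the first term, note that $\Psi\Psi^{\mathsf T}=\sum_{j\le k}N_jP_j(G)$. Points in different copies of $Y$ are independent and uniform, so their contribution has mean zero by orthogonality of the $P_j$. Inner products within a copy do not depend on $p$. By Appendix A.2 and Proposition 6.4,
$$\frac{\mathbb E\operatorname{tr}(\Psi\Psi^{\mathsf T}\Lambda)}{n'^2}\longrightarrow\frac1\alpha\Big(\sigma^2+\sum_{j>k}a_jS_{j+k}(Y)\Big)\le\frac{(1+C_k/r)\,v}\alpha .$$

For the second term, write $\widehat\Sigma-I=J^{-1}\sum_{l\le J}V_l$, where $V_l+I$ is the average of $\psi\psi^{\mathsf T}$ over the $l$th copy. The $V_l$ are i.i.d. and centered. Since $\|\psi(x)\|^2=N$, we have $0\preceq V_l+I\preceq NI$. Hence $\mathbb EV_l^2\preceq NI$ and $\mathbb EV_l^4\preceq N^3I$. Expanding the fourth power,
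$$\mathbb E\Big(\sum_lV_l\Big)^4=J\,\mathbb EV_1^4+J(J-1)\,\mathbb E\big[V_1^2V_2^2+V_1V_2^2V_1+V_1V_2V_1V_2\big].$$
On a unit vector $u$, each of the last three terms has expected quadratic form at most $N^2$. For the first, this follows from independence. For the other two, it follows from $\mathbb E\|V_2V_1u\|^2\le N^2$ and the Cauchy–Schwarz inequality. As $N/J\to m/\alpha$,
$$\limsup_{p\to\infty}\big\|\mathbb E(\widehat\Sigma-I)^4\big\|\le(m/\alpha)^3+3(m/\alpha)^2.$$

Multiply (15) by $\alpha$, and let $p\to\infty$ and then $\alpha\to\infty$. The second term vanishes, leaving
$$\limsup_{\alpha\to\infty}\ \limsup_{p\to\infty}\ \alpha\Delta_{n,p}\le\frac{(1+C_k/r)\,v}{(1-\varepsilon)^2}.$$
Letting $\varepsilon\to0$ and $r\to\infty$ completes the proof. ∎
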